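# OPTIMISM IS HARDER THAN PESSIMISM IN CONVEX AND INFINITE-HORIZON LINEAR BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the optimistic and the pessimistic bilevel problem, with compact decision sets, continuous data and no coupling constraints, when the follower's feasible region depends on the leader's decision. The pessimistic value is always a double limit of finite computations, and a discretization method produces a minimizing sequence without convexity or constraint qualifications. The optimistic problem admits no such method. Already for four variables, linear objectives and one smooth convex constraint, its value is not a Borel function of the data, so no finite number of nested limits recovers it on all such instances. The separation persists for finite rational inputs. For discounted infinite-horizon linear programs with stationary constraints, the optimistic threshold problem is $\Sigma^1_1$-complete, whereas the pessimistic one lies in $\Sigma^0_2$. With $k+1$ optimistic levels these programs are $\Sigma^1_k$-complete, and the value of one four-level instance is independent of ZFC, provided that ZFC is consistent.

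**Key words.** global optimization, bilevel problem, convergent approximation, undecidability

**AMS subject classifications.** 90C26, 90C34, 90C60, 03E15

## 1. Introduction.

This paper concerns the optimistic and the pessimistic bilevel problem,

$$(\mathcal O)\quad v_O=\inf_{x\in X_0}\ \min_{y\in\mathcal Y(x)}F(x,y),\qquad\qquad(\mathcal P)\quad v_P=\inf_{x\in X_0}\ \max_{y\in\mathcal Y(x)}F(x,y),$$

where

$$Y(x)=\{y\in Y: c(x,y)\le0\},\qquad \mathcal Y(x)=\arg\min_{z}\{h(x,z):z\in Y(x)\},$$

and $X_0=\{x\in X:Y(x)\neq\emptyset\}$. Several constraints can be merged into $c$ by taking their maximum. Following Wiesemann, Tsoukalas, Kleniati and Rustem [27], we call a problem *independent* if $Y(x)$ is the same for all $x$. Those authors work with the more general formulation

$$(\mathcal{PB})\qquad\underset{x\in X_0}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad g(x,y)\le0\quad\forall y\in\mathcal Y(x),$$

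which contains a *coupling constraint*. (They also admit decisions with $Y(x)=\emptyset$, which we exclude.) They develop a convergent method for independent instances of $(\mathcal{PB})$ under a Slater-type condition, and they ask whether independence can be dispensed with.

In the language of games, a leader announces $x$ and a follower replies with some $y\in\mathcal Y(x)$. Ties are broken in the leader's favor in $(\mathcal O)$ and against her in $(\mathcal P)$. The optimistic problem is traditionally regarded as the easier one, and [27] proposes to approach dependent pessimistic problems through algorithms for their optimistic counterparts. We show that without independence or a substitute for it, the order of difficulty is reversed. The following example indicates why.

*Example* 1.1. The leader chooses $x\in[0,1]$ and pays $w$, where the follower solves

$$\underset{t,w}{\text{maximize}}\ \ t\quad\text{subject to}\quad0\le t\le w\le1,\quad t^2\le xw.$$

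For $x>0$ the follower must choose $w=1$. For $x=0$ every $w\in[0,1]$ is optimal. Hence $v_O=0$ and $v_P=1$. The optimistic leader is rewarded for producing an *exact* tie. A pessimistic leader only profits from responses being *strictly* worse for the follower, and strict inequalities can be verified at finite precision.

The complexity separations known to us go in the traditional direction. With several followers, the pessimistic problem can be harder than the optimistic one [2, 9]. For finite linear programs with one follower, both problems lie in $\mathcal{NP}$ [7], and additional levels climb the polynomial hierarchy [14, 26]. Reformulations due to Zeng [28] and to Lampariello, Sagratella and Stein [17] bring the pessimistic problem closer to the optimistic one. Stein and Zemkoho [25] derive a single-level reformulation under convexity and constraint qualifications, and they suggest that the pessimistic problem need not be the harder of the two.

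Approximations of pessimistic problems go back to Molodtsov [22] and to penalty methods for max-min problems with coupled variables [10]; see also the inner regularizations of Lignola and Morgan [18]. Methods for dependent optimistic problems rely on assumptions of Slater or calmness type, or they accept responses that are only nearly optimal [21, 24]. Small lower-level tolerances can cause large upper-level errors [4].

The closest negative results are those of Bolte, Le, Pauwels and Vaiter [6]. They represent every proper lower semicontinuous function with closed domain by a smooth unconstrained bilevel problem, and they remark that non-Borel sets can arise in bilevel optimization. Chen, Xu and Zhang [8] rule out finite-time guarantees for a class of first-order methods. These results do not exclude asymptotic convergence on compact sets, which is the kind of guarantee sought in [27].

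Our contributions are the following.

1. We prove that no scheme built from finite computations and finitely many nested limits solves all instances of $(\mathcal O)$. This holds for linear objectives and a single jointly convex $C^\infty$ constraint in four variables, and four is the smallest such number (Theorem 2.4 and Remark 3.5).
2. We prove a separation for inputs that consist of finitely many rational numbers. For stationary infinite-horizon *linear* problems, $(\mathcal O)$ is $\Sigma^1_1$-complete, while $(\mathcal P)$ lies on the second level of the arithmetical hierarchy (Theorems 2.6 and 3.4). We extend the first result to any number of levels (Theorem 5.1).
3. We answer the question of [27] by extending its method to dependent problems. The extension converges on every feasible compact continuous instance of $(\mathcal P)$. For $(\mathcal{PB})$ it converges under a Slater-type condition, and we show that no method converges unconditionally (Theorems 3.2 and 4.1, Example 3.3).

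The first two items are our main results. The third combines ideas from [5, 20, 27, 28] and supplies the other side of the separation.

Section 2 contains the lower bounds. Sections 3 and 4 develop the approximations and the algorithm for the pessimistic problem. Section 5 treats multilevel problems, and section 6 offers concluding remarks.

## 2. Problem analysis.

We write $\Omega=\{(x,y)\in X\times Y:c(x,y)\le0\}$, $\mathbb N=\{0,1,\dots\}$ and $\inf\emptyset=+\infty$. The inner minimum in $(\mathcal O)$ is denoted by $\varphi_O(x)$, and the inner maximum in $(\mathcal P)$ by $\varphi_P(x)$. Two assumptions are in force throughout.

(A1) $X$ and $Y$ are nonempty compact metric spaces.

(A2) $F$, $h$, $c$, $f$ and $g$ are continuous.

We need some notions from logic. Let $S$ be the set of finite sequences of natural numbers. For $s\in S$, we write $|s|$ for its length and $sj$ for its extension by $j\in\mathbb N$. A *tree* is a set $T\subseteq S$ that is closed under taking initial segments. A *branch* of $T$ is a sequence $\alpha\in\mathbb N^{\mathbb N}$ all of whose initial segments $\alpha|\ell$ lie in $T$. Trees on $\mathbb N^k$ are defined in the same way, and their branches are tuples $(\alpha_1,\dots,\alpha_k)$.

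A statement is *arithmetical* if it applies finitely many integer quantifiers to a decidable relation. It is $\Sigma^0_2$ if these quantifiers have the pattern $\exists\forall$. It is $\Sigma^1_k$ if it applies $k$ alternating quantifiers over $\mathbb N^{\mathbb N}$, beginning with $\exists$, to an arithmetical statement, and it is $\Pi^1_k$ if its negation is $\Sigma^1_k$. Completeness refers to computable many-one reductions. We use two classical facts.

(F1) The trees that have a branch form a non-Borel subset of the space of all trees, where the latter carries the product topology of $\{0,1\}^S$ [15, Theorem 27.1].

(F2) From any $\Sigma^1_k$ statement one can effectively construct a computable tree $T$ on $\mathbb N^k$ such that the statement is equivalent, provably in ZFC, to

$$\exists\alpha_1\,\forall\alpha_2\cdots Q\alpha_k:\quad(\alpha_1,\dots,\alpha_k)\ \begin{cases}\text{is a branch of }T&\text{if }k\text{ is odd},\\ \text{is not a branch of }T&\text{if }k\text{ is even}.\end{cases}$$

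Likewise, every $\Sigma^1_1$ subset of $\mathbb N^{\mathbb N}$ is the projection of the set of branches of a computable tree on $\mathbb N^2$. The class $\Sigma^1_1$ is closed under conjunctions, disjunctions and integer quantifiers, and its complete sets are not arithmetical [23, Chapter 16].

Our lower bounds for $(\mathcal O)$ rest on a linear version of Example 1.1.

**LEMMA 2.1 (switch).** *Let $I$ be countable, and let $a_i\ge0$ and $b_i>0$ for $i\in I$. Consider the problem*

$$\underset{t,w}{\text{maximize}}\ \ t\quad\text{subject to}\quad0\le t\le w\le1,\qquad t\le a_i+b_iw\quad\forall i\in I.\tag{2.1}$$

1. *If $\inf_i(a_i+b_i)=0$, then the optimal solutions are the points $(0,w)$ with $w\in[0,1]$.*
2. *If $a_i\ge1$ for all but finitely many $i$, then the optimal solution is unique and has $w=1$.*

*Proof.* In the first case, the feasible region is $\{0\}\times[0,1]$. In the second case, the constraints with $a_i\ge1$ are redundant. The largest feasible $t$ for given $w$ is then the minimum of finitely many nonnegative, strictly increasing functions of $w$, and so it is strictly increasing. $\square$

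### 2.1. Existence of convergent solution schemes.

The method of [27] involves two limits, one over the iterations and one over a tolerance $\epsilon$. To rule out all methods of this kind, we adopt a permissive variant of the towers of algorithms in [11]. We fix $X$ and $Y$, identify an instance with its defining functions, and equip any class $\mathcal C$ of instances with the uniform norm.

**DEFINITION 2.2 (solution scheme).** *A* query *is a Borel map from $\mathcal C$ to a countable set. A* finite procedure *asks finitely many queries on each instance and returns an extended real number or a point of $X$. The next query, the decision to stop and the output are arbitrary functions of the answers received so far. A* solution scheme *is a family of finite procedures $A_{j_1,\dots,j_d}$ for which the limits in*

$$\lim_{j_1\to\infty}\cdots\lim_{j_d\to\infty}A_{j_1,\dots,j_d}$$

*exist on every instance in $\mathcal C$. This iterated limit is the output of the scheme.*

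Queries include function values and derivatives, rounded to any precision. They also include exact feasibility tests for $\Omega$ and rounded global minima over $\Omega$. By Theorem 3.4 below, even rounded values of $v_P$ are queries. The procedures need not be computable.

*Observation* 2.3. The output of a solution scheme is a Borel function on $\mathcal C$. Indeed, a finite procedure has countably many possible strings of answers. Each string occurs on a Borel set of instances and determines the output. Finally, pointwise limits of Borel functions are Borel.

**THEOREM 2.4 (convex optimistic problem).** *There are boxes $X,Y\subset\mathbb R^2$ and a class $\mathcal C$ of instances with the following properties.*

1. *In every instance, $F(x,y)=y_2$ and $h(x,y)=-y_1$. The function $c$ is convex and $C^\infty$ on $\mathbb R^4$, it is negative somewhere, and $\{c\le0\}$ lies in the interior of $X\times Y$. The value $v_O$ is attained and belongs to $\{0,1\}$.*
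2. *No Borel function on $\mathcal C$ approximates $v_O$ with an error below $1/2$ on every instance.*
3. *No Borel map on $\mathcal C$ selects, for every instance, a decision $x\in X_0$ with $\varphi_O(x)<v_O+1$.*

*In particular, no solution scheme performs either task.*

*Proof.* We write $x=(u,v)$ and $y=(t,w)$. We encode trees by affine functions, assemble these into one smooth constraint, solve the lower-level problem, and then apply (F1).

*Step* 1. Set $p_\emptyset=0$ and $r_\emptyset=1$, and define recursively

$$r_{sj}=2^{-|s|-j-3}r_s,\qquad p_{sj}=p_s+3r_{sj},\qquad J_s=(p_s-r_s,\,p_s+r_s).$$

For fixed $s$, the intervals $J_{sj}=(p_s+2r_{sj},\,p_s+4r_{sj})$, $j\in\mathbb N$, are pairwise disjoint, and

$$J_{sj}\subseteq(p_s,\ p_s+2^{-|s|-1}r_s)\subseteq J_s.\tag{2.2}$$

Thus $J_s$ and $J_{s'}$ intersect only if one of $s,s'$ is an initial segment of the other. Moreover, $p_s,r_s\in[0,1]$. Consider the affine functions

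$$a_s(u,v)=\frac{v-2p_su+p_s^2}{r_s^2}=\frac{(v-u^2)+(u-p_s)^2}{r_s^2}.$$

If $v\ge u^2$, then $a_s(u,v)\ge0$, and $a_s(u,v)<1$ implies $u\in J_s$. For a tree $T$, let

$$\Gamma_T=\{(u,v):\ v\ge u^2,\ \ a_s(u,v)<1\text{ for infinitely many }s\in T\}.$$

The set of pairs $(T,x)$ with $x\in\Gamma_T$ is Borel. We record two properties.

(a) *If $\Gamma_T\ne\emptyset$, then $T$ has a branch.* In this case infinitely many intervals $J_s$, $s\in T$, share a point. The corresponding sequences extend one another and therefore define a branch.

(b) *If $T$ has a branch $\alpha$, then $\inf_{s\in T}\,[a_s(u,u^2)+2^{-|s|}]=0$ for some $u\in[0,1]$.* Let $u$ be the common point of the closures of the nested intervals $J_{\alpha|\ell}$. By (2.2), $|u-p_{\alpha|\ell}|\le2^{-\ell-1}r_{\alpha|\ell}$, and so $a_{\alpha|\ell}(u,u^2)\le4^{-\ell-1}$ for all $\ell$.

*Step* 2. Let $\theta(\xi)=0$ for $\xi\le0$ and $\theta(\xi)=\int_0^\xi(\xi-\sigma)e^{-1/\sigma}d\sigma$ for $\xi>0$. This function is convex and $C^\infty$, strictly increasing on $[0,\infty)$, and of superlinear growth at $+\infty$. Fix positive weights $\gamma_s$ with $\sum_{s\in S}\gamma_s<\infty$, and define

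$$\kappa_T(x,t,w)=\theta(-t)+\theta(-w)+\theta(w-1)+\theta(t-w)+\sum_{s\in T}\gamma_s\,\theta\big(r_s^2\,[t-a_s(x)-2^{-|s|}w]\big),$$

$$c_T(x,t,w)=u^2-v+\theta(v-1)+\kappa_T(x,t,w).$$

The arguments of $\theta$ in the series are affine functions with coefficients in $[-2,2]$. Hence the series and all its derivatives converge uniformly on bounded sets, and uniformly in $T$. It follows that $c_T$ is convex and $C^\infty$, and that $T\mapsto c_T$ is continuous in the uniform norm on any box.

We have $c_T(0,1,0,0)=-1$. Deleting the series leaves a coercive lower bound on $c_T$ that does not depend on $T$. We can therefore choose boxes $X$ and $Y$ such that all the sets $\{c_T\le0\}$ lie in the interior of $X\times Y$. Let $\mathcal C$ consist of the resulting instances.

*Step* 3. Fix $x$ and put $d=v-u^2-\theta(v-1)$. The follower maximizes $t$ subject to $\kappa_T(x,t,w)\le d$. This is infeasible if $d<0$. If $d\ge0$, then $v\ge u^2$, and $(t,w)=(0,0)$ is feasible.

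Suppose that $d>0$. We claim that every optimal response has $w\ge1$. Let $(t,w)$ be optimal with $w<1$, and note that $t\ge0$. No term of $\kappa_T$ increases if we replace $w$ with $1$, so $\kappa_T(x,t,1)\le d$. Equality must hold, since otherwise $t$ could be increased. As $d>0$, some term is positive at $(t,1)$. It is either $\theta(t-1)$ or a term of the series, and it is therefore strictly larger at $(t,w)$. This gives $\kappa_T(x,t,w)>d$, a contradiction.

Suppose that $d=0$. Then every term of $\kappa_T$ must vanish, and the lower-level problem is (2.1) with $I=T$, $a_s=a_s(x)$ and $b_s=2^{-|s|}$. If $x\notin\Gamma_T$, Lemma 2.1 gives $\varphi_O(x)=1$.

Together, the two cases show that

$$\varphi_O\ge0\ \text{ on }X_0\qquad\text{and}\qquad\varphi_O\ge1\ \text{ on }X_0\setminus\Gamma_T.\tag{2.3}$$

*Step* 4. If $T$ has a branch, the point $x=(u,u^2)$ from (b) has $d=0$, and Lemma 2.1 gives $\varphi_O(x)=0=v_O$. If $T$ has no branch, then $\Gamma_T=\emptyset$ by (a), and $v_O=1$ is attained at $x=(0,0)$. This completes the proof of the first assertion.

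If $\tilde v$ were a Borel function with $|\tilde v-v_O|<1/2$, then the trees with a branch would form the Borel set $\{T:\tilde v(c_T)<1/2\}$. If $\chi$ were a Borel selection as in the third assertion, then by (2.3) and (a) they would form the Borel set $\{T:\chi(c_T)\in\Gamma_T\}$. Both conclusions contradict (F1). $\square$

*Remark* 2.5. The theorem also rules out guarantees of the form "every accumulation point is optimal." If $(u_k,v_k)\in X$ are Borel functions of the instance, then

$$u^*=\liminf_k u_k,\qquad v^*=\lim_{i\to\infty}\ \liminf_k\,\big(v_k+i\,|u_k-u^*|\big)$$

define a Borel selection of an accumulation point.

The sets $\Omega$ in Theorem 2.4 are smooth convex bodies. The lower-level problems satisfy Slater's condition whenever $d>0$, and they violate it only on the boundary of $X_0$.

### 2.2. Computational complexity.

One might attribute Theorem 2.4 to the infinite amount of information in a smooth function. We now prove a counterpart for linear problems with finitely many rational coefficients, which the algorithm may read in full.

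In a *stationary linear problem*, the leader commits to a plan $x=(x_j)_{j\in\mathbb N}$ and the follower replies with a plan $y=(y_j)_{j\in\mathbb N}$. With $z_j=(x_j,y_j)\in[0,1]^{n+m}$, the set $\Omega$ and the objectives are given by

$$A_0z_0\le b_0,\qquad Az_j+Bz_{j+1}\le b\quad\forall j\in\mathbb N,\qquad F=\sum_{j}2^{-j-1}d_F^\top z_j,\qquad h=\sum_j2^{-j-1}d_h^\top z_j.$$

The input consists of the rational matrices and vectors $A_0,A,B,b_0,b,d_F,d_h$. A variable that is constant over time contributes exactly its value to a discounted sum of this form. If some components of $z_j$ are required to be binary in all periods, we call the problem *mixed-binary*.

Assumptions (A1) and (A2) hold in the product topology, with

$$c=\|(A_0z_0-b_0)_+\|_\infty+\sum_j2^{-j}\|(Az_j+Bz_{j+1}-b)_+\|_\infty.$$

By truncating the horizon and using a grid, we can compute to any precision any expression formed from $F$, $h$ and $c$ through rational affine combinations, finite minima and maxima, and minimization or maximization over $X$ and $Y$.

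**THEOREM 2.6 (linear optimistic problem).**

1. *Given a stationary linear problem and $a\in\mathbb Q$, it is $\Sigma^1_1$-complete to decide whether $v_O<a$. Hardness holds for instances in which $v_O$ is attained and belongs to $\{0,1\}$. Membership extends to mixed-binary problems.*
2. *There is a single stationary linear problem whose value $v_O$ is not an iterated limit of any computable finite-dimensional array of rational numbers.*

The second assertion excludes even methods that are designed for one instance. For the proof, consider $u\in[1/2,1]$ and its unique binary expansion with infinitely many ones. Let $\beta(u)\in\mathbb N^{\mathbb N}$ list the numbers of zeros between consecutive ones. The restriction of $\beta$ to $(1/2,1]$ is a bijection onto $\mathbb N^{\mathbb N}$.

**PROPOSITION 2.7.** *From a computable tree $T$ on $\mathbb N^k$ one can effectively construct a stationary linear problem with leader variables $u\in[1/2,1]^k$ and a follower variable $w$, all constant over time, that has the following property. For each fixed $u$, the minimum of $w$ over all pairs $(x,y)$ with $y\in\mathcal Y(x)$ is attained. It equals $0$ if $(\beta(u_1),\dots,\beta(u_k))$ is a branch of $T$, and it equals $1$ otherwise.*

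The proof uses the known link between branches and recurrent computations [1, 12], a piecewise affine simulation of machines in the spirit of [16], and the convex hull formulation of disjunctions [3]. The new step is the third one. There, a linear follower enforces both integrality and recurrence at a fixed price, despite the discounting.

*Proof. Step* 1. We use a counter machine with finitely many states, finitely many counters that start at zero, and $k$ one-way binary input tapes. Such machines can simulate Turing machines [19]. Some transitions are declared *marked*.

For $\ell=1,2,\dots$, our machine reads each tape up to its $(\ell+1)$st one. This reveals the first $\ell$ gaps between ones on every tape, and the machine tests whether they form an element of $T$. If so, it performs a marked transition and proceeds to $\ell+1$. Otherwise it enters an infinite unmarked loop. The machine runs forever on every input. It performs infinitely many marked transitions if and only if every tape contains infinitely many ones and the gap sequences form a branch of $T$.

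*Step* 2. We encode a configuration by $\sigma=(q,\zeta,\xi)\in[0,1]^N$. Here $q$ is a rational label of the state, $\zeta_i=2^{-\nu}$ if counter $i$ has value $\nu$, and $\xi_i$ is the number represented by the unread part of tape $i$. Each transition $e$ defines a rational polytope $R_e\subseteq[0,1]^{2N}$ of pairs $(\sigma,\sigma')$. It fixes $q$ and $q'$, imposes at most one of the relations

$$\zeta_i'=\zeta_i/2\ \ \text{(increment)},\qquad\zeta_i'=2\zeta_i\ \ \text{(decrement)},\qquad\zeta'_i=\zeta_i=1\ \ \text{(zero test)},$$

$$\xi_i'=2\xi_i\ \ \text{(read 0)},\qquad\xi_i'=2\xi_i-1\ \ \text{(read 1)},$$

and leaves the other coordinates unchanged. The bound $\zeta_i'\le1$ prevents a decrement of a zero counter.

A *trajectory* from $u$ is an infinite sequence $(\sigma_j,e_j)$ with $\sigma_0=(q_{\rm start},\mathbf 1,u)$ and $(\sigma_j,\sigma_{j+1})\in R_{e_j}$ for all $j$. The run of the machine on any binary expansions of $u_1,\dots,u_k$ yields a trajectory. Conversely, a trajectory is a run of the machine on the digits that it reads. If it reads infinitely many digits from tape $i$, then these form an expansion of $u_i$, because $\xi_i$ remains in $[0,1]$. Hence a trajectory from $u$ always exists, and one with infinitely many marks exists if and only if $(\beta(u_1),\dots,\beta(u_k))$ is a branch.

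The leader's variables in period $j$ are $u$, $\sigma_j$ and a vector $\lambda_j$ indexed by the transitions. Her constraints are $u\in[1/2,1]^k$, $\sigma_0=(q_{\rm start},\mathbf 1,u)$ and

$$(\sigma_j,\sigma_{j+1},\lambda_j)\in\operatorname{conv}\bigcup_e\big(R_e\times\{\mathbf 1_e\}\big)\qquad\forall j,\tag{2.4}$$

where $\mathbf 1_e$ is the $e$th unit vector. The set in (2.4) is a rational polytope whose inequality description can be computed. If $\lambda_j=\mathbf 1_e$, then (2.4) says that $(\sigma_j,\sigma_{j+1})\in R_e$. Define

$$\mu_j=\sum_{e\text{ marked}}\lambda_{j,e},\qquad\delta_j=1-\max_e\lambda_{j,e},\qquad D=\sum_j2^{-j-1}\delta_j.$$

Then $\mu_j,\delta_j\in[0,1]$, and the leader's plan is a trajectory if and only if $D=0$.

*Step* 3. The follower's variables are $t$ and $w$, which are constant over time, together with $\omega_j,\eta_j,\rho_j$. All of them lie in $[0,1]$. The follower maximizes $t$ subject to the initial conditions $t\le w$, $\omega_0=w$, $\eta_0\le\rho_0$ and, for all $j$ and $e$,

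$$\omega_{j+1}=\omega_j/2,\qquad\eta_{j+1}\le2\eta_j,\qquad2\rho_j\le1-\lambda_{j,e}+\rho_{j+1},\qquad t\le1-\mu_j+\eta_j+\omega_j.\tag{2.5}$$

These constraints are linear and stationary, and the zero plan always satisfies them.

The third constraint in (2.5) states that $2\rho_j\le\delta_j+\rho_{j+1}$. Iterating it and using $\rho_j\le1$ gives $\rho_0\le D$. Consequently, $\eta_j\le\min\{1,2^jD\}$. All these bounds are attained simultaneously by the feasible choice

$$\rho_j=\sum_{i\ge j}2^{j-i-1}\delta_i,\qquad\eta_j=\min\{1,2^jD\}.$$

After eliminating $\omega$, $\eta$ and $\rho$, the lower-level problem is therefore (2.1) with $I=\mathbb N$ and

$$a_j=1-\mu_j+\min\{1,2^jD\},\qquad b_j=2^{-j}.$$

If $D>0$, or if the leader's plan is a trajectory with finitely many marks, then $a_j\ge1$ for all large $j$. Lemma 2.1 then forces $w=1$. If the plan is a trajectory with infinitely many marks, then $a_j=0$ infinitely often, and Lemma 2.1 shows that $w=0$ is an optimal response. The claim now follows from Step 2. $\square$

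*Proof of Theorem* 2.6. Hardness follows from (F2) and Proposition 2.7 with $k=1$, $F=w$ and $a=1/2$. For membership, compactness shows that $y\in\mathcal Y(x)$ if and only if $c(x,y)\le0$ and

$$\min_{z\in Y}\ \max\{c(x,z),\ h(x,z)-h(x,y)+1/i\}>0\qquad\forall i\ge1.$$

The left-hand side can be computed to any precision from rational approximations of $(x,y)$. The relation $y\in\mathcal Y(x)$ is thus arithmetical in a code of $(x,y)$. The inequality $v_O<a$ asserts that some such pair has $F(x,y)<a$, which is a $\Sigma^1_1$ statement.

For the second assertion, let $K\subseteq\mathbb N$ be $\Sigma^1_1$-complete, and put

$$r=\tfrac12+\sum_{i\in K}4^{-i-1}\in(\tfrac12,1).$$

For $\alpha\in\mathbb N^{\mathbb N}$, let $u(\alpha)\in(1/2,1]$ be the number with $\beta(u(\alpha))=\alpha$. We have $u(\alpha)<r$ if and only if $u(\alpha)<\frac12+\sum_{i\in E}4^{-i-1}$ for some finite $E\subseteq K$. This is a $\Sigma^1_1$ property of $\alpha$. By (F2), there is a computable tree on $\mathbb N^2$ that has a branch $(\alpha,\alpha')$ precisely for those $\alpha$ with $u(\alpha)<r$.

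Apply Proposition 2.7 to this tree, and let $F=w-u_1$. The least cost for given $u_1$ equals $-u_1$ if $1/2<u_1<r$. It is nonnegative if $u_1\ge r$, and it is at least $-1/2$ if $u_1=1/2$. Hence $v_O=-r$. The set $K$ can be decoded from approximations of $r$, because $r-\frac12$ has only the digits $0$ and $1$ in base four. An iterated limit of a computable array is an arithmetical real number, whereas $K$ is not arithmetical. $\square$

## 3. Convergent ε-approximations.

We now turn to the pessimistic problem, without assuming independence. As in [27, 28], the leader names a feasible response $z$ that serves as a benchmark. Define

$$\psi(x,z,y)=\min\{g(x,y),\ -c(x,y),\ h(x,z)-h(x,y)\}$$

and, for $\epsilon>0$,

$$(\mathcal{PB}(\epsilon))\qquad\underset{(x,z)\in\Omega}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad\psi(x,z,y)\le-\epsilon\quad\forall y\in Y.$$

The constraint requires each $y$ to be acceptable to the leader, infeasible, or worse than $z$, in each case by a margin of $\epsilon$. The margin on feasibility is what replaces independence. Problem $\mathcal{PB}(\epsilon)$ is an ordinary semi-infinite program with a compact feasible region, and we denote its value by $v(\epsilon)$.

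We call $x\in X_0$ *strictly feasible* if $g(x,y)<0$ for all $y\in\mathcal Y(x)$.

**LEMMA 3.1.** *A decision $x$ is strictly feasible if and only if $\max_{y\in Y}\psi(x,z,y)<0$ for some $z\in Y(x)$.*

*Proof.* Suppose that such a $z$ exists, and let $y\in\mathcal Y(x)$. The last two entries in the definition of $\psi$ are nonnegative, so $g(x,y)<0$.

Conversely, let $x$ be strictly feasible and choose $z\in\mathcal Y(x)$. A point $y$ with $\psi(x,z,y)\ge0$ would lie in $\mathcal Y(x)$ and satisfy $g(x,y)\ge0$, which is impossible. Thus $\psi(x,z,\cdot)$ is negative on the compact set $Y$, and so is its maximum. $\square$

We regard $(\mathcal P)$ as the instance of $(\mathcal{PB})$ with leader decision $(x,\tau)$, objective $\tau$ and $g=F-\tau$. Here $\tau$ ranges over a compact interval whose interior contains the range of $F$.

**THEOREM 3.2 (convergence without independence).** *Under* (A1) *and* (A2), *as $\epsilon\searrow0$ the values $v(\epsilon)$ decrease to*

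$$\inf\{f(x):x\text{ is strictly feasible}\}.$$

*This limit is the value of $(\mathcal{PB})$ if that problem has a minimizing sequence of strictly feasible decisions. For $(\mathcal P)$, the limit always equals $v_P$.*

*Proof.* The feasible regions of $\mathcal{PB}(\epsilon)$ grow as $\epsilon$ decreases. By Lemma 3.1, their union projects onto the set of strictly feasible decisions. In the case of $(\mathcal P)$, the pair $(x,\tau)$ is strictly feasible if and only if $x\in X_0$ and $\tau>\varphi_P(x)$. $\square$

The condition imposed on $(\mathcal{PB})$ corresponds to the one in [27, Remark 3.6]. An example in [27] shows that the approximation proposed there can fail without it. In fact, no method converges unconditionally.

*Example* 3.3. Let $T$ be a tree, and take $a_s$, $r_s$ and $\gamma_s$ from the proof of Theorem 2.4. The leader chooses $(u,\tau)\in[0,1]\times\{0,1\}$ and minimizes $\tau$. The follower chooses $(u',v,t)\in[0,1]^3$ and minimizes $v-2uu'$ subject to

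$$(u'^2-v)_++\sum_{s\in T}\gamma_sr_s^2\,\big(t-a_s(u',v)-2^{-|s|}\big)_+\le0.$$

The coupling constraint is $t\le\tau$. This instance is independent, has a convex lower-level problem, and depends continuously on $T$.

Since $v-2uu'=(v-u'^2)+(u'-u)^2-u^2$, the optimal responses are the points $(u,u^2,t)$ with $t\in[0,1]$ and $t\le\inf_{s\in T}[a_s(u,u^2)+2^{-|s|}]$. Hence $\tau=0$ is feasible if and only if this infimum vanishes for some $u$. In that case $(u,u^2)\in\Gamma_T$, because every term in the infimum is positive. By properties (a) and (b), the optimal value is $0$ if $T$ has a branch and $1$ otherwise. By (F1), no solution scheme determines it.

The next result should be compared with Theorems 2.4 and 2.6.

**THEOREM 3.4 (pessimistic problem).**

1. *A solution scheme with two limits determines $v_P$ on all instances that satisfy* (A1) *and* (A2). *For stationary linear or mixed-binary problems, its finite procedures can be executed by a Turing machine.*
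2. *For stationary linear or mixed-binary problems and $a\in\mathbb Q$, the question whether $v_P<a$ lies in $\Sigma^0_2$. For mixed-binary problems it is $\Sigma^0_2$-complete.*

*Proof.* Let $\psi_a$ be the function $\psi$ for $g=F-a$, and define

$$\Phi(a,i)=\min_{(x,z)\in X\times Y}\ \max\Big\{c(x,z),\ \ \frac1i+\max_{y\in Y}\psi_a(x,z,y)\Big\}.$$

This quantity is continuous in the data and nonincreasing in $i$. For stationary problems it is computable to any precision. Lemma 3.1 shows that

$$v_P<a\iff\Phi(a,i)\le0\ \text{ for some }i\ge1.\tag{3.1}$$

Enumerate $\mathbb Q$ as $a_1,a_2,\dots$, let $\Phi_j$ be a rational approximation of $\Phi$ with error at most $1/j$, and set

$$A_{i,j}=\inf\{a_l:\ l\le i,\ \ \Phi_j(a_l,i)\le1/j\}.$$

For fixed $i$ and all large $j$, the test $\Phi_j(a_l,i)\le1/j$ agrees with $\Phi(a_l,i)\le0$ for every $l\le i$. By (3.1), $\lim_i\lim_jA_{i,j}=v_P$. Moreover, $v_P<a$ is equivalent to $\exists i\,\forall j:\Phi_j(a,i)\le1/j$, which proves membership in $\Sigma^0_2$.

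For hardness, consider a statement $\exists\nu\,\forall i:R(\nu,i)$ with $R$ decidable. A counter machine with one tape counts the number $\nu$ of zeros before the first one and then performs a marked transition. Afterwards it tests $R(\nu,0),R(\nu,1),\dots$, and it enters a state without outgoing transitions as soon as a test fails.

Give the leader the constraints (2.4) with binary $\lambda_j$, the same initial configuration as before, and $u\in[0,1]$. Her feasible plans are then exactly the trajectories. An unmarked trajectory exists for $u=0$, and a trajectory with a mark exists if and only if the statement holds. Let the follower choose a constant $t\in[0,1]$ with $t\le1-\mu_j$ for all $j$, and put $h=0$ and $F=t$. Then $v_P=0$ if the statement holds, and $v_P=1$ otherwise. $\square$

Thus the optimistic stationary linear problem cannot be decided even with an oracle for the pessimistic one.

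*Remark* 3.5 (solvable optimistic problems). If the follower's response is always unique, then $v_O=v_P$, and Theorem 3.4 applies. Suppose instead that $h^*(x)=\min_{z\in Y(x)}h(x,z)$ is continuous on $X_0$, as it is for independent problems. Then $h-h^*$ is a continuous nonnegative penalty on the compact set $\Omega$, and hence

$$v_O=\lim_{M\to\infty}\ \inf_{(x,y)\in\Omega}\ \max_{z\in Y(x)}\big\{F(x,y)+M\,[h(x,y)-h(x,z)]\big\}.$$

For each $M$, the right-hand side is the value of a pessimistic problem with zero lower-level objective. So a solution scheme determines $v_O$ in this case as well.

Now let $X$ and $Y$ be boxes, $c$ convex and $h$ linear. If $x$ is scalar, then $h^*$ is convex and lower semicontinuous on an interval, and thus continuous. If $y$ is scalar, then either the response is unique, or $h$ does not depend on $y$ and $h^*$ is continuous. Neither dimension in Theorem 2.4 can therefore be reduced.

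## 4. Iterative solution procedure.

We solve $\mathcal{PB}(\epsilon)$ by the discretization principle of Blankenship and Falk [5], as in [27]. In the manner of Mitsos [20], the master problem enforces the margin $\epsilon$, while the stopping test only asks for some positive margin. We assume that both subproblems are solved globally.

**Algorithm 1.**

1. *Initialization.* Put $Y_0=\emptyset$ and $k=0$.
2. *Master problem.* Minimize $f(x)$ over $(x,z)\in\Omega$ subject to $\psi(x,z,y)\le-\epsilon$ for all $y\in Y_k$. If this is infeasible, report that $\mathcal{PB}(\epsilon)$ is infeasible and stop. Otherwise call the minimizer $(x_k,z_k)$.
3. *Subproblem.* Find a maximizer $y_k$ of $\psi(x_k,z_k,\cdot)$ over $Y$.
4. *Termination criterion.* If $\psi(x_k,z_k,y_k)<0$, return $x_k$. Otherwise put $Y_{k+1}=Y_k\cup\{y_k\}$, increase $k$, and repeat from step 2.

**THEOREM 4.1.** *Under* (A1) *and* (A2), *Algorithm* 1 *stops after finitely many iterations. It either reports infeasibility of $\mathcal{PB}(\epsilon)$ correctly, or it returns a strictly feasible decision $x$ with $f(x)\le v(\epsilon)$.*

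*If $Y$ lies in a ball of radius $R$ in $\mathbb R^m$, and $g$, $c$ and $h$ are $L$-Lipschitz in $y$, then at most $1+(1+2LR/\epsilon)^m$ iterations are needed.*

*For $(\mathcal P)$ with $\Omega\ne\emptyset$, the algorithm returns a pair $(x_\epsilon,\tau_\epsilon)$ for all small $\epsilon$, and*

$$v_P\le\varphi_P(x_\epsilon)<\tau_\epsilon\longrightarrow v_P\qquad\text{as }\epsilon\searrow0.$$

*Proof.* The master problem is a relaxation of $\mathcal{PB}(\epsilon)$. A report of infeasibility is therefore correct, and $f(x_k)\le v(\epsilon)$. A returned decision is strictly feasible by Lemma 3.1.

By uniform continuity, there is $\delta>0$ such that $|\psi(x,z,y)-\psi(x,z,y')|<\epsilon$ whenever $y$ and $y'$ have distance below $\delta$. If iteration $k$ is not the last, then

$$\psi(x_k,z_k,y_k)\ge0\qquad\text{and}\qquad\psi(x_k,z_k,y_l)\le-\epsilon\quad\forall l<k.$$

The points added to $Y_k$ thus have pairwise distances of at least $\delta$, and the compact set $Y$ contains only finitely many of them. In the Lipschitz case we may take $\delta=\epsilon/L$, and a volume comparison bounds their number by $(1+2R/\delta)^m$.

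The last assertion follows from strict feasibility, the bound $\tau_\epsilon\le v(\epsilon)$ and Theorem 3.2. $\square$

The theorem provides valid upper bounds that converge to $v_P$. It does not bound the error for a given $\epsilon$.

## 5. Multilevel problems.

Proposition 2.7 also yields an infinite-horizon counterpart of Jeroslow's theorem [14]. Divide the variables of a stationary linear problem among players $1,\dots,k+1$, who move in this order and minimize discounted linear objectives $F_1,\dots,F_{k+1}$. Under the usual optimistic convention, we set $M_{k+2}=\Omega$ and, for $i=k+1,\dots,2$,

$$M_i=\{z\in M_{i+1}:F_i(z)\le F_i(z')\text{ for all }z'\in M_{i+1}\text{ that agree with }z\text{ for players }1,\dots,i-1\}.$$

The value of the problem is the infimum of $F_1$ over $M_2$.

**THEOREM 5.1 (linear multilevel problem).**

1. *For every $k\ge1$, it is $\Sigma^1_k$-complete to decide whether the value of a stationary linear problem with $k+1$ levels is below a given rational number.*
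2. *One can construct a stationary linear problem with four levels for which ZFC proves that the value is $1$ if every real number is constructible, and $0$ otherwise. If ZFC is consistent, it does not determine this value.*

*Proof.* The set $M_{k+1}$ is arithmetical, by the proof of Theorem 2.6. The definition of $M_i$ has the form

$$z\in M_{i+1}\ \text{ and }\ \forall z':\ [\,z'\notin M_{i+1}\text{ or an arithmetical condition holds}\,].$$

By induction, $M_i$ is $\Pi^1_{k+1-i}$ for $2\le i\le k$. The statement that some $z\in M_2$ has $F_1(z)<a$ is therefore $\Sigma^1_k$.

For hardness, take the tree that (F2) associates with a $\Sigma^1_k$ statement, and apply Proposition 2.7. Player $i<k$ controls $u_i$, player $k$ controls the remaining leader variables, and player $k+1$ is the follower. For $i\le k$, let $F_i=w$ if $k-i$ is even and $F_i=1-w$ otherwise. The constant is represented by a variable fixed at $1$.

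By Proposition 2.7, every tuple $(u_1,\dots,u_{k-1})$ occurs in $M_k$, and on $M_k$ the variable $w$ is a $\{0,1\}$-valued function of this tuple. It vanishes exactly if some $u_k$ completes the tuple to the code of a branch. Inductively, every tuple $(u_1,\dots,u_{i-1})$ occurs in $M_i$, and on $M_i$ the variable $w$ is the minimum or maximum over $u_i$ of the preceding function. These optima are attained because only two values occur.

Since $\beta$ maps $[1/2,1]$ onto $\mathbb N^{\mathbb N}$, the alternating optimizations evaluate the quantifiers in (F2). The value of the problem is $0$ if the statement holds, and it is $1$ otherwise.

The constructible reals form a $\Sigma^1_2$ set [13, Chapter 25], so the existence of a nonconstructible real is a $\Sigma^1_3$ statement. The second assertion follows from the construction for $k=3$, because this statement fails in Gödel's constructible universe and holds after a Cohen real is added [13, Chapters 13 and 14]. $\square$

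## 6. Conclusions.

Independence plays different roles in the two bilevel problems. For the pessimistic problem without coupling constraints, compactness and continuity suffice for a convergent method. For the optimistic problem, some further assumption is indispensable, and neither smoothness with joint convexity nor linearity with stationarity and discounting can take its place. Coupling constraints expose the pessimistic problem to the same obstruction, even under independence.

Our lower bounds are worst-case statements. They do not apply to finite-dimensional problems with rational polynomial data, which are decidable by quantifier elimination. We have also left open whether the pessimistic stationary problem remains $\Sigma^0_2$-complete without binary variables, and how few variables per period suffice for Theorem 2.6.
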